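\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{Functions of Legendre Type under the $\lambda$-Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\lambda$-duality of Wong and Zhang replaces the pairing $u\cdot v$ of convex analysis by $\frac1\lambda\log(1+\lambda u\cdot v)$. Its main theorem treats smooth functions with a nondegenerate Hessian and does not identify the dual domain. For both signs of $\lambda$, we give necessary and sufficient conditions for biconjugation and for invertibility of the $\lambda$-gradient, and we prove the analogue of Rockafellar's theorem on functions of Legendre type. Classical steepness is not enough: a second boundary condition is necessary and sufficient, and under it the dual domain is an explicit convex set. For $\lambda$-exponential families with $\lambda<1$, and without the support condition, we determine exactly when the escort expectations fill the interior of the convex support. Finally, we establish a one-to-one correspondence, anticipated by Wong and Zhang, between $\lambda$-exponential families of Legendre type and an intrinsically described class of $\lambda$-logarithmic divergences.
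\end{abstract}
\keywords{$\lambda$-duality, Legendre type, steepness, $\lambda$-exponential family, logarithmic divergence, R\'enyi entropy.}
\maketitle

\section{Introduction}
\subsection{Background}
Three classical theorems connect convex duality with exponential families. Rockafellar \cite[Theorem 26.5]{R70} showed that conjugation preserves the convex functions of {\it Legendre type}, and that the gradient of such a function is a homeomorphism between the interiors of the primal and dual domains. Barndorff-Nielsen \cite[Theorem 9.2]{B78} showed that the means of a minimal exponential family fill the interior of its convex support exactly when the family is steep. Building on these results, Banerjee et al.~\cite{BMDG05} obtained a bijection between regular exponential families and regular Bregman divergences.

Fix $\lambda\ne0$ and write $\Pi(u,v)=1+\lambda u\cdot v$. Following \cite{PW18,W18}, Wong and Zhang \cite{WZ22} studied the {\it $\lambda$-conjugate} and {\it $\lambda$-gradient} of a function $f$ on an open convex set $\Omega\subset\R^d$:
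\[
f^c(v)=\sup_{u\in\Omega}\Big\{\frac1\lambda\log\Pi(u,v)-f(u)\Big\},\qquad
\nabla^cf(u)=\frac{\nabla f(u)}{1-\lambda\nabla f(u)\cdot u}.
\]
Their main theorem \cite[Theorem 2.2]{WZ22} assumes that $f$ is smooth, that $\frac1\lambda e^{\lambda f}$ has a positive definite Hessian, and that $1-\lambda\nabla f(u)\cdot u>0$. It concludes that $f^{cc}=f$ and that $\nabla^cf$ is a diffeomorphism onto some open set $\Omega'$, with inverse $\nabla^cf^c$. The set $\Omega'$ is not identified. It need not be convex, so $f^c$ may fall outside the class of functions under study. Wong and Zhang ask for a theory along the lines of \cite{R70}, and in \cite[Section 6]{WZ22} they anticipate an analogue of the bijection of \cite{BMDG05}. We address both questions.

Let us describe the closest earlier work. Guilmeau, Chouzenoux and Elvira \cite{GCE24} introduced the $c_\lambda$-subdifferential. For a $\lambda$-exponential family with fixed support, they showed under integrability assumptions that the escort expectation is a subgradient of the potential. Tian, Wong, Yang and Zhang \cite{TWYZ25} take the convexity of $\Omega'$ as a hypothesis, and note its relation to a $\lambda$-analogue of Legendre type.

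In convex geometry, the map $e^{-f}\mapsto e^{-f^c}$ is known as the $s$-concave duality, with $s=-\lambda$. For $s>0$ it goes back to \cite{AKM04}, and its differential theory is used in \cite{CFGLSW16}. For $s<0$, see \cite{Ro14} and \cite[Section 2.3]{FGSZ23}. Biconjugation on all of $\R^d$, and the need for a radial condition when $s<0$, are known from this literature under its normalizations. Our Theorem \ref{thm:biconj} is a version for arbitrary open convex domains. The principal contributions of this paper are Theorems \ref{thm:main}, \ref{thm:family} and \ref{thm:bijection}.

\subsection{Outline}
Section \ref{sec:duality} contains the main result, Theorem \ref{thm:main}. The key observation is that for $\lambda\neq0$ steepness splits into two conditions, which conjugation interchanges. As $u$ leaves the compact subsets of $\Omega$, they read
\begin{align}
|u|+|\nabla f(u)|&\to\infty,\tag{S1}\label{S1}\\
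|\nabla^cf(u)|+(1-\lambda\nabla f(u)\cdot u)\,|u|&\to\infty.\tag{S2}\label{S2}
\end{align}
The first is classical, and the two coincide at $\lambda=0$. Given \eqref{S1} and a normalization, the conclusion of Rockafellar's theorem holds if and only if \eqref{S2} does.

In Section \ref{sec:family} we prove the analogue of Barndorff-Nielsen's theorem and express the two conditions in terms of the reference measure. In Section \ref{sec:bijection} we justify the likelihood representation that was derived heuristically in \cite{WZ22}, and prove the bijection. Section \ref{sec:conclusion} concludes, and the Appendix contains one deferred proof.

\section{$\lambda$-duality and Legendre type}\label{sec:duality}
Throughout this section $\lambda\ne0$ and $\Omega\subset\R^d$ is nonempty, open and convex. As in \cite{WZ22}, $\log t=-\infty$ for $t\le0$, and a difference of equal infinities is $-\infty$. Conjugates are defined on all of $\R^d$. We use basic facts of convex analysis from \cite{R70} freely.

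\subsection{Biconjugation}
The function $T(x)=\frac1\lambda\log(\lambda x)$ is a continuous nondecreasing map of $[-\infty,\infty]$ onto itself, strictly increasing where it is finite. For $f:\Omega\to\R\cup\{\infty\}$, let
\[
\Phi_f=\tfrac1\lambda e^{\lambda f}\ \text{ on }\dom f=\{f<\infty\},\qquad \Phi_f=\infty\ \text{ elsewhere in }\R^d.
\]
Thus $f=T\circ\Phi_f$ on $\Omega$. Call an affine function $A$ {\it admissible} if $\lambda A(0)>0$. Equivalently, $A=\frac1\lambda e^{-\lambda r}\Pi(\cdot,v)$ for some $(v,r)$. For this $A$ we have $T\circ A=\frac1\lambda\log\Pi(\cdot,v)-r$, and $A\le\Phi_f$ if and only if $f^c(v)\le r$. Hence
\begin{equation}\label{eq:cc}
f^{cc}(u)=T\big(\sup\{A(u):A\text{ admissible},\ A\le\Phi_f\}\big).
\end{equation}
A real-valued $f$ is {\it $c_\lambda$-convex} in the sense of \cite{WZ22} exactly when $f^{cc}=f$ on $\Omega$.

\begin{theorem}[Biconjugation]\label{thm:biconj}
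Let $f:\Omega\to\R\cup\{\infty\}$ with $f\not\equiv\infty$. Then $f^{cc}=f$ on $\Omega$ if and only if the following hold:
\begin{enumerate}
\item[(a)] $f$ is lower semicontinuous on $\Omega$ and $\Phi_f$ is convex.
\item[(b)] $f(e^{\lambda\tau}u)\le f(u)+\tau$ whenever $\tau\ge0$ and $u,e^{\lambda\tau}u\in\Omega$.
\item[(c)] $f$ is bounded below on $\Omega\cap B$ for some ball $B$ centered at $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $I=\{e^{\lambda\tau}:\tau\ge0\}$. Suppose $f=T\circ S$ on $\Omega$, where $S$ is the supremum of a nonempty family of admissible functions. Then $f$ is lower semicontinuous. Its domain is the convex set $\Omega\cap\{S<\infty\}$ if $\lambda>0$, and $\Omega\cap\{S<0\}$ if $\lambda<0$. There $\Phi_f=S$, which gives (a). An admissible $A$ satisfies $A(ru)-rA(u)=(1-r)A(0)\le0$ for $r\in I$, which gives (b). Finally, $T\circ A$ is finite and continuous near $0$, which gives (c).

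Conversely, assume (a)--(c) and define
\[
\Psi(u)=\inf_{r\in I}\,r\,\Phi_f(u/r),\qquad u\in\R^d.
\]
This is a partial infimum of a jointly convex function, so it is convex. We have $\Psi\le\Phi_f$, with equality on $\Omega$ by (b), and $\Psi(ru)\le r\Psi(u)$ for $r\in I$. Since $\Omega$ is open and $f$ is lower semicontinuous, the lower semicontinuous hull $\cl\Psi$ satisfies $T\circ\cl\Psi=f$ on $\Omega$. By \eqref{eq:cc}, it suffices to show that $\cl\Psi$ is the supremum of its admissible minorants.

Let $\lambda<0$. If $a+b\cdot u$ is a minorant of $\Phi_f$, then $-|a|+b\cdot u$ is a minorant of $\Psi$. So $\Psi$ is proper, and $\cl\Psi$ is the supremum of its affine minorants $A$. Letting $r\downarrow0$ in $A(ru)\le r\Phi_f(u)$, where $u\in\dom f$, gives $A(0)\le0$. Thus $A-\epsilon$ is admissible for every $\epsilon>0$.

Let $\lambda>0$. Then $\Psi\ge0$, and by (c) $\Psi$ is bounded away from zero on $B$. So $\Psi$ has an admissible minorant $A_0$. If $a+b\cdot u$ is any affine minorant, then $a/r+b\cdot u\le\Psi(ru)/r\le\Psi(u)$ for $r\ge1$, so $a_++b\cdot u$ is also a minorant. The minorants $(1-\epsilon)(a_++b\cdot u)+\epsilon A_0$ are admissible, and we let $\epsilon\downarrow0$.
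\end{proof}

\subsection{The main theorem}
Let $f$ be real-valued. As in \cite{GCE24}, write $v\in\partial^cf(u)$ if $\Pi(u,v)>0$ and
\begin{equation}\label{eq:fenchel}
f(u)+f^c(v)=\tfrac1\lambda\log\Pi(u,v).
\end{equation}
This says that the affine function $\Phi_f(u)\Pi(\cdot,v)/\Pi(u,v)$ supports $\Phi_f$ at $u$. When $\Phi_f$ is convex, put $\partial f(u)=e^{-\lambda f(u)}\partial\Phi_f(u)$. Taking the gradient of the supporting function, we see that
\begin{equation}\label{eq:subgrad}
\xi=\frac{v}{\Pi(u,v)},\qquad v=\frac{\xi}{1-\lambda\xi\cdot u},\qquad 1-\lambda\xi\cdot u=\frac1{\Pi(u,v)}
\end{equation}
defines a bijection between $\partial^cf(u)$ and $\{\xi\in\partial f(u):1-\lambda\xi\cdot u>0\}$. If $\partial^cf$ is nowhere empty then $f$ is $c_\lambda$-convex. This is the case under the hypotheses of \cite[Theorem 2.2]{WZ22}, so parts (i) and (ii) of Theorem \ref{thm:main} below contain that result.

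\begin{definition}[$\lambda$-Legendre type]
A $c_\lambda$-convex function $f:\Omega\to\R$ is
\begin{itemize}
\item \emph{strict} if $f$ is $C^1$ and $\Phi_f$ is strictly convex on $\Omega$;
\item \emph{normalized} if $0\in\overline\Omega$ and $f$ is bounded below on bounded subsets of $\Omega$.
\end{itemize}
A strict function is \emph{steep} (respectively, \emph{dually steep}) if \eqref{S1} (respectively, \eqref{S2}) holds along every sequence in $\Omega$ with no cluster point in $\Omega$. A function with all four properties is of \emph{$\lambda$-Legendre type}.
\end{definition}

For $E\subset\R^d$, let $E^\lambda=\{v:\Pi(u,v)\ge0\text{ for all }u\in E\}$. Let $R_f$ be the cone of vectors $z$ such that $u+tz\in\Omega$ and $f(u+tz)\le f(u)$ for all $u\in\Omega$ and $t\ge0$.

\begin{theorem}[Global $\lambda$-duality]\label{thm:main}
Let $f:\Omega\to\R$ be $c_\lambda$-convex, let $g=f^c$, and let $U$ be the interior of the set on which $g$ is finite.
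\begin{enumerate}
\item[(i)] $\partial^cf$ is a single-valued one-to-one map on $\Omega$ if and only if $f$ is strict. In that case $1-\lambda\nabla f(u)\cdot u>0$ and $\partial^cf(u)=\{\nabla^cf(u)\}$.
\item[(ii)] If $f$ is strict, then $\nabla^cf$ is a homeomorphism onto an open set $\Omega'\subset U$. On $\Omega'$ the function $g$ is $C^1$ and $\nabla^cg=(\nabla^cf)^{-1}$. If also $f$ is $C^k$ with $k\ge2$ and $\nabla^2\Phi_f\succ0$, then $\nabla^cf$ is a $C^{k-1}$-diffeomorphism and $g$ is $C^k$ on $\Omega'$.
\item[(iii)] If $f$ is strict and normalized, then $U$ is the convex set
\begin{equation}\label{eq:U}
U=\begin{cases}\inter\Omega^\lambda,&\lambda<0,\\
\inter\{v:z\cdot v\le0\text{ for all }z\in R_f\},&\lambda>0.\end{cases}
\end{equation}
If $f$ is also dually steep, then $\Omega'=U$.
\item[(iv)] Let $f$ be strict, normalized and steep. Then $g|_U$ is strict and steep if and only if $f$ is dually steep. The map $(\Omega,f)\mapsto(U,g|_U)$ is an involution on the functions of $\lambda$-Legendre type.
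\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Phi=\Phi_f$.

(i) Let $\xi\in\partial f(u)$ and $r=e^{\lambda\tau}$, with $\tau>0$ small. By Theorem \ref{thm:biconj},
\[
\Phi(u)+(r-1)\Phi(u)\,\lambda\xi\cdot u\le\Phi(ru)\le r\Phi(u).
\]
Since $(r-1)\Phi(u)>0$, we get $\lambda\xi\cdot u\le1$, with strict inequality if $\Phi$ is strictly convex. Hence, for strict $f$, \eqref{eq:subgrad} gives $\partial^cf(u)=\{\nabla^cf(u)\}$. This map is one-to-one because the affine minorant $\frac1\lambda e^{-\lambda g(v)}\Pi(\cdot,v)$ touches $\Phi$ at no more than one point.

Conversely, let $\partial^cf$ be single-valued and one-to-one. The affine function $\xi\mapsto1-\lambda\xi\cdot u$ is nonnegative on the convex set $\partial f(u)$ and positive at exactly one of its points. So $\partial f(u)$ is a singleton, and $f$ is $C^1$. If $\Phi$ were affine on a segment, the supporting function at its midpoint would touch $\Phi$ along the whole segment, contradicting injectivity.

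(ii) By invariance of domain, the continuous injection $\nabla^cf$ is a homeomorphism onto an open set $\Omega'$. By \eqref{eq:fenchel}, $\Omega'\subset U$. On $U$ the function $\frac1\lambda e^{\lambda g}$ is a supremum of affine functions. Thus on each ball in $U$ it is convex and continuous, and $\partial g$ is defined and locally bounded.

Let $v=\nabla^cf(u)$. We have $g\ge\frac1\lambda\log\Pi(u,\cdot)-f(u)$ with equality at $v$, so $u/\Pi(u,v)\in\partial g(v)$. A convex function with a continuous selection of subgradients on an open set is $C^1$ there. Therefore $g$ is $C^1$ on $\Omega'$, and
\begin{equation}\label{eq:sym}
\nabla f(u)=\frac v\Pi,\quad \nabla g(v)=\frac u\Pi,\quad
1-\lambda\nabla f(u)\cdot u=1-\lambda\nabla g(v)\cdot v=\frac1\Pi,
\end{equation}
where $\Pi=\Pi(u,v)$. In particular $\nabla^cg(v)=u$.

For the last claim, write $v=\nabla\Phi/a$ with $a=\lambda(\Phi-\nabla\Phi\cdot u)>0$. The Jacobian is $a^{-1}(\mathbf I+\lambda vu^\top)\nabla^2\Phi$, and its determinant is $a^{-d}\,\Pi\det\nabla^2\Phi>0$. Now use the inverse function theorem and \eqref{eq:sym}.

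(iii) Choosing $u\in\Omega$ close to $0$ in the definition of $g$ shows that $g$ is bounded below on bounded sets. It remains to decide where $g<\infty$. Put $G=e^{\lambda f}$.

Let $\lambda<0$. If $g(v)<\infty$, then $\Pi(\cdot,v)>0$ on $\Omega$. If $v\in\inter\Omega^\lambda$, then $\Pi(u,v)\ge\delta(1+|u|)$ on $\Omega$ for some $\delta>0$. Since $G$ is concave, $G(u)\le C(1+|u|)$, and so $g(v)<\infty$.

Let $\lambda>0$. Now $g(v)<\infty$ means that $\Pi(\cdot,v)/G$ is bounded above. This forces $z\cdot v\le0$ for $z\in R_f$. Suppose instead that $\Pi(u_n,v)/G(u_n)\to\infty$. By normalization $|u_n|\to\infty$, and then $G(u_n)/|u_n|\to0$. Along a subsequence, $u_n/|u_n|$ tends to a unit recession direction $z$ of $\Omega$ with $z\cdot v\ge0$. For $u\in\Omega$, $t\geq 0$ and $t_n=t/|u_n|\le1$, convexity gives
\[
G(u+t_n(u_n-u))\le G(u)+t_nG(u_n).
\]
In the limit we obtain $z\in R_f$. Thus $v$ is not in the open cone in \eqref{eq:U}, and \eqref{eq:U} is proved.

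Now let $f$ be dually steep, and suppose $v_n=\nabla^cf(u_n)\to v\in U$. By \eqref{eq:sym}, the quantity in \eqref{S2} equals $|v_n|+|\nabla g(v_n)|$, which is bounded because $v\in U$. So $(u_n)$ has a cluster point in $\Omega$, and $v\in\Omega'$. Thus $\Omega'$ is open and closed in the connected set $U$.

(iv) If $f$ is dually steep, then $U=\Omega'$, and $g|_U$ is strict by (i) and (ii). It is normalized by \eqref{eq:U} and the first step of (iii). By \eqref{eq:sym}, conditions \eqref{S1} and \eqref{S2} for $g$ are conditions \eqref{S2} and \eqref{S1} for $f$. So $g|_U$ is of $\lambda$-Legendre type. Its $\lambda$-gradient has range $\Omega$, and its conjugate equals $f$ there by \eqref{eq:fenchel}. Applying (iii) to $g|_U$ gives the involution.

Conversely, suppose $g|_U$ is strict and steep. By (ii), $\nabla^cg$ maps $U$ homeomorphically onto a connected open set $V\supset\Omega$, on which $(g|_U)^c$ is a $C^1$ extension of $f$. Since $f$ is steep, $V$ contains no boundary point of $\Omega$. Hence $V=\Omega$ and $U=\Omega'$. Steepness of $g$ is now \eqref{S2}.
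\end{proof}

Thus the domains of a conjugate Legendre pair are polar to each other, up to scale, when $\lambda<0$. Both are convex cones when $\lambda>0$. For later use, \eqref{eq:fenchel} and \eqref{eq:sym} give the self-dual form \cite{W18} of the {\it $\lambda$-logarithmic divergence}: with $v'=\nabla^cf(u')$,
\begin{equation}\label{eq:selfdual}
\begin{split}
\bL_{\lambda,f}[u:u']&:=f(u)-f(u')-\tfrac1\lambda\log\big(1+\lambda\nabla f(u')\cdot(u-u')\big)\\
&\phantom{:}=f(u)+g(v')-\tfrac1\lambda\log\Pi(u,v').
\end{split}
\end{equation}

Without \eqref{S2}, the dual domain can be nonconvex for every $\lambda\neq0$. The next example treats $\lambda>0$, and Example \ref{ex:triangle} treats $\lambda<0$.

\begin{example}[Star-shaped dual domains]
Let $\lambda>0$, and let $\gamma$ be a smooth function on $\R^d$ that is positive on the unit sphere. For large $C$, the function
\[
h(w)=\gamma(w)+C(1-|w|^2)+\sqrt{1-|w|^2}
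\]
is positive and has a negative definite Hessian on the open unit ball. Put $G(u)=\max_{|w|\le1}\{u\cdot w+h(w)\}\ge h(0)$. By classical Legendre duality, $G$ is smooth with $\nabla^2G\succ0$, the point $w=\nabla G(u)$ ranges over the open ball, and $G(u)-u\cdot w=h(w)$. So $f=\frac1\lambda\log G$ satisfies the hypotheses of \cite[Theorem 2.2]{WZ22} on $\R^d$, and it is normalized and steep. We have $\lambda\nabla^cf(u)=w/h(w)$, and $r/h(r\omega)$ increases in $r$. Hence
\[
\lambda\Omega'=\{r\omega:|\omega|=1,\ 0\le r<1/\gamma(\omega)\}.
\]
Every star-shaped domain with a smooth positive radial function arises in this way.
\end{example}

\section{The dual domain of a $\lambda$-exponential family}\label{sec:family}
From now on $\lambda<1$, $\lambda\ne0$ and $q=1-\lambda$. The R\'enyi entropy and divergence are $\bH_q(p)=\frac1\lambda\log\int p^q$ and $\bH_q(p\|p')=-\frac1\lambda\log\int p^q(p')^\lambda$.

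\subsection{Parameterization by affine functions}
Let $\mu$ be the image of the reference measure under the vector of statistics. We assume that $\mu$ is finite on compact subsets of $\R^d$, and let $K$ be the closed convex hull of its support. For an affine function $\ell$ on $\R^d$, put
\[
Z(\ell)=\int\ell_+^{1/\lambda}\dd\mu,\qquad w_\ell=\ell_+^{1/\lambda-1},\qquad M(\ell)=\int(1+|y|)\,w_\ell(y)\dd\mu(y),
\]
where $0^t=\infty$ for $t<0$. The function $Z$ is convex, lower semicontinuous, and positively homogeneous of degree $1/\lambda$. Let $\cD=\{0<Z<\infty\}$ and $\cC=\inter\cD$, and let $p_\ell=\ell_+^{1/\lambda}/Z(\ell)$ for $\ell\in\cD$. With $\ell_\vartheta=\Pi(\vartheta,\cdot)$, the {\it $\lambda$-exponential family} and its potentials are
\[
p_\vartheta=p_{\ell_\vartheta},\qquad \varphi(\vartheta)=\log Z(\ell_\vartheta),\qquad \vartheta\in\Omega:=\{\vartheta:\ell_\vartheta\in\cC\},\qquad \psi=\varphi^c.
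\]
Thus $\Omega$ is the interior of the set where $\varphi$ is finite, and $\psi(y)=\sup_{\vartheta\in\Omega}\log p_\vartheta(y)$. We always assume $\Omega\ne\emptyset$. If $\lambda<0$, then $Z>0$ everywhere. If $\lambda>0$, then $Z(\ell)>0$ exactly when $\ell$ is positive somewhere on $K$.

We call $\mu$ {\it minimal} if no measure $p_\ell\,\mu$ with $\ell\in\cD$ is concentrated on a hyperplane. For $\lambda<0$ this only says that $\inter K\neq\emptyset$. For $\lambda>0$ it holds, for instance, if hyperplanes are $\mu$-null. The support of $p_\vartheta$ may depend on $\vartheta$. The first two lemmas do not use minimality.

\begin{lemma}\label{lem:cone}
If $\lambda<0$, then $\cC=\{\ell:\inf_{y\in K}\ell(y)/(1+|y|)>0\}$. If $\lambda>0$, then $\inter\{Z<\infty\}$ is invariant under adding constants. Moreover, $\ell(0)>0$ for all $\ell\in\cC$ if and only if
\begin{equation}\tag{O}\label{O}
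\begin{cases}0\in K,&\lambda<0,\\ \vartheta\cdot y\le0\text{ for all }\vartheta\in\Omega,\ y\in K,&\lambda>0.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda<0$. If $\ell\in\cC$, all nearby affine functions are nonnegative on $K$, so $\ell\ge\delta(1+|y|)$ on $K$. Since $\cC\ne\emptyset$, the function $(1+|y|)^{1/\lambda}$ is integrable, which gives the reverse inclusion. If $0\in K$, it follows that $\ell(0)>0$ on $\cC$. If $0\notin K$, take an affine $k\ge0$ on $K$ with $k(0)<0$. For $\ell\in\cC$ and large $t$, the function $\ell+tk\in\cC$ is negative at $0$.

Let $\lambda>0$ and $\ell\in\inter\{Z<\infty\}$. Perturbing $\ell$ by small multiples of $\pm y_i$ shows that $(\ell+2\delta|y|)_+^{1/\lambda}$ is integrable for some $\delta>0$. For each constant $a$, we have $\ell+a+\delta|y|\le\ell+2\delta|y|$ outside a compact set. This proves the invariance. If $\vartheta\cdot y>0$ for some $\vartheta\in\Omega$ and $y\in K$, then $\ell_\vartheta-1$ lies in $\cC$ and vanishes at $0$. Conversely, if $a+\lambda\vartheta\cdot y$ lies in $\cC$ with $a\le0$, then $\vartheta\cdot y>0$ somewhere on $K$, and $\vartheta\in\Omega$.
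\end{proof}

\begin{lemma}\label{lem:deriv}
For $\ell\in\cD$ and $k\in\cC$, the directional derivative of $Z$ at $\ell$ along $k-\ell$ is $\frac1\lambda\int(k-\ell)w_\ell\dd\mu$. It equals $-\infty$ if $M(\ell)=\infty$. On $\cC$, the function $M$ is finite and $Z$ is $C^1$.
\end{lemma}
\begin{proof}
The formula follows from monotone convergence of the difference quotients of the convex function $t_+^{1/\lambda}$. For small $\delta$, the functions $k\pm\delta$ and $k\pm\delta y_i$ lie in $\cD$. Applying the tangent line inequality at $\ell(y)$ to each of them, we see that
\[
\tfrac1\lambda(k-\ell)w_\ell+\tfrac{\delta}{|\lambda|}\max\{1,|y_1|,\ldots,|y_d|\}\,w_\ell
\]
has an integrable upper bound. This proves the second claim, and the choice $k=\ell$ gives $M<\infty$ on $\cC$. There the directional derivatives are linear, so the convex function $Z$ is $C^1$.
\end{proof}

For $\ell\in\cD$ with $M(\ell)<\infty$, the {\it escort expectation} of $p_\ell$ is $\eta(\ell)=\int yw_\ell\dd\mu/\int w_\ell\dd\mu$. It satisfies $\ell(\eta(\ell))\int w_\ell\dd\mu=Z(\ell)$. For $\vartheta\in\Omega$ and $\eta=\eta(\ell_\vartheta)$, Lemma \ref{lem:deriv} therefore gives
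\begin{equation}\label{eq:escort}
\Pi(\vartheta,\eta)>0,\qquad \nabla\varphi(\vartheta)=\eta/\Pi(\vartheta,\eta),\qquad \nabla^c\varphi(\vartheta)=\eta.
\end{equation}
The next computation is a variant of those in \cite[Section 3.3]{WZ22} and \cite[Proposition 1]{GCE24}.

\begin{lemma}\label{lem:renyi}
Let $\mu$ be minimal, let $\ell\in\cD$ with $M(\ell)<\infty$, and put $\eta=\eta(\ell)$. Then $\eta\in\inter K$, $\log p_\ell(\eta)=-\bH_q(p_\ell)$, and
\begin{equation}\label{eq:renyi}
\log p_\ell(\eta)-\log p_k(\eta)\ge\bH_q(p_\ell\|p_k),\qquad k\in\cD.
\end{equation}
Equality holds if $k\ge0$ almost everywhere for $p_\ell\,\mu$. The maximizers of $k\mapsto p_k(\eta)$ on $\cD$ are exactly the positive multiples of $\ell$.
\end{lemma}
\begin{proof}
The escort distribution is carried by $K$ and by no hyperplane, so its mean lies in $\inter K$. Denote its expectation by $\widetilde{\mathbb E}$. Direct substitution gives
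\[
\int p_\ell^q\dd\mu=\frac{Z(\ell)^\lambda}{\ell(\eta)},\qquad
\int p_\ell^qp_k^\lambda\dd\mu=\frac{Z(\ell)^\lambda}{\ell(\eta)}\cdot\frac{\widetilde{\mathbb E}[k_+]}{Z(k)^\lambda}.
\]
We have $\widetilde{\mathbb E}[k_+]\ge k(\eta)$, with equality in the stated case. That case always occurs when $\lambda<0$. This proves \eqref{eq:renyi}. The R\'enyi divergence is positive unless $p_k=p_\ell$ almost everywhere. If so, $k=a\ell$ almost everywhere on $\{\ell>0\}$ for some $a>0$, and minimality gives $k=a\ell$.
\end{proof}

\subsection{The range of the escort expectation}

\begin{theorem}[Dual domain]\label{thm:family}
Let $\mu$ be minimal.
\begin{enumerate}
\item[(i)] The map $\vartheta\mapsto\eta=\nabla^c\varphi(\vartheta)$ is one-to-one from $\Omega$ onto a subset $\Omega'$ of $\inter K$. We have $\psi(\eta)=-\bH_q(p_\vartheta)$ and $\bL_{\lambda,\varphi}[\vartheta':\vartheta]\ge\bH_q(p_\vartheta\|p_{\vartheta'})$, with equality if $p_\vartheta\mu\ll p_{\vartheta'}\mu$.
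\item[(ii)] $\Omega'=\inter K$ if and only if \eqref{O} holds and
\begin{equation}\tag{B}\label{B}
M(\ell)=\infty\quad\text{for every }\ell\in\cD\setminus\cC.
\end{equation}
\item[(iii)] If $0\in K$, these conditions hold if and only if $\varphi$ is of $\lambda$-Legendre type.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:escort}, $\bL_{\lambda,\varphi}[\vartheta':\vartheta]=\log p_\vartheta(\eta)-\log p_{\vartheta'}(\eta)$. All claims now follow from Lemma \ref{lem:renyi}.

(ii) Suppose $\Omega'=\inter K$, and let $\ell\in\cD$ with $M(\ell)<\infty$. Then $\eta(\ell)=\eta(\ell_\vartheta)$ for some $\vartheta\in\Omega$. By Lemma \ref{lem:renyi}, $\ell$ is a positive multiple of $\ell_\vartheta$. So $\ell\in\cC$ and $\ell(0)>0$, which proves \eqref{B} and \eqref{O}.

For the converse we adapt the classical argument of \cite{B78}. Fix $\eta\in\inter K$ and minimize $Z$ on $S=\{k:k(\eta)=1\}$. By Lemma \ref{lem:cone}, $S$ meets $\cC$. An unbounded sublevel set of $Z|_S$ would contain a ray $k+tk'$ with $k'\ne0$ and $k'(\eta)=0$. Such a $k'$ takes each sign on a set of positive measure, so $Z(k+tk')\to\infty$ by Fatou's lemma. Hence the sublevel sets are compact, and the minimum is attained at some $\ell\in\cD$. By homogeneity,
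\begin{equation}\label{eq:finite}
\psi(\eta)\le-\log Z(\ell)<\infty.
\end{equation}
So far we have used neither \eqref{O} nor \eqref{B}. Under \eqref{B}, Lemma \ref{lem:deriv} forces $\ell\in\cC$. The first order condition is $\int k'w_\ell\dd\mu=0$ whenever $k'(\eta)=0$, that is, $\eta(\ell)=\eta$. Under \eqref{O}, $\ell$ is a positive multiple of some $\ell_\vartheta$.

(iii) Let $0\in K$. Then $Z(\ell_\vartheta)>0$ for all $\vartheta\in\R^d$. So $\Omega$ is convex and, by lower semicontinuity, $\varphi$ is bounded below on bounded sets. By Lemma \ref{lem:cone}, $\epsilon\Omega\subset\Omega$ for $0<\epsilon<1$. Thus $\varphi$ is normalized. By Lemma \ref{lem:renyi}, $\eta(\ell_\vartheta)\in\partial^c\varphi(\vartheta)$, so $\varphi$ is $c_\lambda$-convex. It is strict by (i) and Theorem \ref{thm:main}(i).

If $\varphi$ is of $\lambda$-Legendre type, Theorem \ref{thm:main}(iii) and \eqref{eq:finite} give $\Omega'\supset\inter K$.

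Conversely, assume \eqref{O} and \eqref{B}. Suppose that the quantity in \eqref{S1} or in \eqref{S2} is bounded along a sequence $\vartheta_n$ with no cluster point in $\Omega$. Write $\eta_n=\nabla^c\varphi(\vartheta_n)$ and $\Pi_n=\Pi(\vartheta_n,\eta_n)$. Since $1/\Pi_n=1-\lambda\vartheta_n\cdot\eta_n/\Pi_n$, in either case $(1+|\vartheta_n|)(1+|\eta_n|)/\Pi_n$ is bounded. After passing to a subsequence, we therefore have limits
\[
\ell_n:=\frac{\ell_{\vartheta_n}}{1+|\vartheta_n|}\to\ell,\qquad
\Lambda_n(k):=\frac{k(\eta_n)}{\ell_n(\eta_n)}\to\Lambda(k)\quad\text{for all affine }k,
\]
with $\Lambda(\ell)=1$. Here $\ell\notin\cC$, since otherwise $\ell(0)>0$ and $\vartheta_n$ would converge in $\Omega$. Also $\ell(\eta_n)>0$ for large $n$, so $Z(\ell)>0$.

Fix $k\in\cC$ so close to $\ell$ that $\Lambda(k)>0$. By \eqref{eq:renyi}, for large $n$,
\[
Z(\ell_n)\le Z(k)\,\Lambda_n(k)^{-1/\lambda},
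\]
which is bounded. There is an affine $k_0$ with $k_0\ge1+|y|$ on $K$. This follows from Lemma \ref{lem:cone} if $\lambda<0$, and from \eqref{O} and the openness of $\Omega$ if $\lambda>0$. Hence
\[
M(\ell_n)\le\int k_0w_{\ell_n}\dd\mu=\Lambda_n(k_0)Z(\ell_n)
\]
is also bounded. By Fatou's lemma, $\ell\in\cD\setminus\cC$ and $M(\ell)<\infty$. This contradicts \eqref{B}.
\end{proof}

The entropy maximization theorem \cite[Theorem 3.15]{WZ22} presupposes a parameter with the prescribed escort expectation. Part (ii) says exactly when such a parameter exists for every value in $\inter K$.

\subsection{Examples}
Let $\lambda<0$ and suppose that the natural parameter set $\{\vartheta:Z(\ell_\vartheta)<\infty\}$ is open. If $0\in\inter K$, every $\ell\in\cD$ has $\ell(0)>0$, so $\cD=\cC$. Then $\Omega'=\inter K$, and the convexity assumed in \cite{TWYZ25} is automatic. Openness alone does not suffice.

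\begin{example}[A nonconvex dual domain]\label{ex:triangle}
Let $\lambda<0$, and let $\mu$ be the counting measure on the points $y_1=(1,0)$, $y_2=(0,1)$ and $y_3=(1,1)$. The natural parameter set is open and contains $0$, and the support is fixed. The potential is strict and normalized. It is also convex and tends to $\infty$ at $\partial\Omega$, so it is steep.

The barycentric coordinates of $\eta(\ell)$ are $b_i\propto\ell(y_i)^{q/\lambda}$, and $\ell(0)=\ell(y_1)+\ell(y_2)-\ell(y_3)$. So $\Omega'$ is the part of the open triangle where
\[
b_3^{\lambda/q}<b_1^{\lambda/q}+b_2^{\lambda/q}.
\]
For small $\epsilon$, this set contains $(1-2\epsilon,\epsilon,\epsilon)$ and $(\epsilon,1-2\epsilon,\epsilon)$ but not their midpoint.
\end{example}

\begin{example}[$q$-Gaussian distributions]
For the centered $q$-Gaussian family, $\mathrm d\mu=|y|^{-1/2}\mathrm dy$ on $K=(-\infty,0]$. For $0<q<3$ with $q\ne1$, we have $\cD=\cC=\{a+\lambda\vartheta y:a,\vartheta>0\}$. So \eqref{O} and \eqref{B} hold. This includes the range $0<q<1$, where the support varies with the parameter.
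\end{example}

It is well known that entropy optimization problems may have no solution; see \cite{BL93,CM12}. For Lebesgue measure, condition \eqref{B} gives two sharp thresholds.

\begin{corollary}
Let $d\ge2$ and $\lambda<0$, and let $\mu$ be Lebesgue measure on a convex body $K$ containing $0$. Then $\Omega'=\inter K$ for every such $K$ if and only if $\lambda\ge-\frac1{d-1}$, and for some such $K$ if and only if $\lambda\ge-\frac2{d-1}$.
\end{corollary}
\begin{proof}
Put $\sigma=1-1/\lambda$. Condition \eqref{B} says that $\int_K\ell^{-\sigma}=\infty$ for each $\ell\ne0$ with $\min_K\ell=0$. Equivalently, $\int_0^1V(h)h^{-\sigma-1}\dd h=\infty$, where $V(h)=\mu\{\ell\le h\}$.

By homothety, $V(h)\ge ch^d$ for small $h$, and this order is attained when $\ell$ exposes a vertex of a polytope. So \eqref{B} holds for all $K$ exactly when $\sigma\ge d$. Every $K$ lies in a ball which it touches, so some $\ell$ has $V(h)\le Ch^{(d+1)/2}$. When $K$ is a ball, this order is exact for all $\ell$. So \eqref{B} holds for some $K$ exactly when $\sigma\ge(d+1)/2$.
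\end{proof}

\section{A bijection between families and divergences}\label{sec:bijection}
\subsection{The likelihood representation}
By a {\it Legendre family} we mean the family generated by a minimal $\mu$ with $0\in K$ that satisfies \eqref{O} and \eqref{B}. We identify $\mu$ with its positive multiples, which give the same distributions. By Theorems \ref{thm:main} and \ref{thm:family}, $\psi$ is then of $\lambda$-Legendre type on $\Omega'=\inter K$.

\begin{proposition}\label{prop:rep}
For a Legendre family, with $\eta=\nabla^c\varphi(\vartheta)$, we have
\begin{equation}\label{eq:rep}
p_\vartheta(y)=e^{-\bL_{\lambda,\psi}[y:\eta]+\psi(y)}
\end{equation}
at every $y\in\inter K$ and at every atom of $\mu$. In particular, \eqref{eq:rep} holds $\mu$-almost everywhere if $\mu$ is discrete or has a Lebesgue density.
\end{proposition}
\begin{proof}
Wherever $\psi(y)$ is finite, \eqref{eq:rep} is \eqref{eq:selfdual} applied to $\psi$. We have $\psi>-\infty$ everywhere and $\psi<\infty$ on $\inter K$. At an atom, $p_\vartheta(y)\mu\{y\}\le1$ for all $\vartheta$, so $\psi(y)\le-\log\mu\{y\}$. Finally, $\partial K$ is Lebesgue null.
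\end{proof}

\subsection{Regular divergences}
The following conditions involve only the divergence, and no reference measure.

\begin{definition}[Regular $\lambda$-logarithmic divergence]
Let $\psi$ be of $\lambda$-Legendre type on $\Omega'$. The function $\bL=\bL_{\lambda,\psi}$ on $\Omega'\times\Omega'$ is \emph{regular} if:
\begin{enumerate}
\item[(R1)] For each $\eta$, $\bL[y:\eta]\to\infty$ as $|y|\to\infty$ in $\Omega'$.
\item[(R2)] If a finite sum $\sum_ia_ie^{-\bL[\cdot\,:\eta_i]}$ is nonnegative on $\Omega'$, then $\sum_ia_i\ge0$.
\end{enumerate}
\end{definition}

\begin{theorem}[Bijection]\label{thm:bijection}
For every $\lambda<1$ with $\lambda\ne0$, the map $\mu\mapsto\bL_{\lambda,\psi}$ is a bijection from the Legendre families on $\R^d$ onto the regular $\lambda$-logarithmic divergences.
\end{theorem}

We use Choquet's theorem on adapted spaces \cite[Section 2.2]{BCR84}. Let $V$ be a space of continuous functions on a locally compact Hausdorff space, spanned by its nonnegative members and having no common zero. Suppose that for each nonnegative $h\in V$ there is a nonnegative $h'\in V$ such that, for every $\epsilon>0$, $h\le\epsilon h'$ outside a compact set. Then every positive linear functional on $V$ is integration against a Radon measure. The domination condition is automatic if the functions have compact support.

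\begin{proof}
{\it Step 1: The divergence of a Legendre family is regular.} By \eqref{eq:rep} and continuity, the hypothesis of (R2) says that $\sum_ia_ip_{\vartheta_i}\ge0$ on $K$. Integrating gives $\sum_ia_i\ge0$.

If $\lambda>0$, then \eqref{O} shows that $p_\vartheta$ has compact support in $K$, so $\bL[y:\eta]=\infty$ for large $|y|$. Let $\lambda<0$ and $t>0$. Since $\ell_\vartheta+t\in\cC$, we have $\psi\ge\log p_{\ell_\vartheta+t}$. Since $\ell_\vartheta(y)\to\infty$ as $|y|\to\infty$ in $K$, this gives
\[
\liminf_{|y|\to\infty}\bL[y:\eta]\ge\log\frac{Z(\ell_\vartheta)}{Z(\ell_\vartheta+t)}.
\]
The right side tends to $\infty$ with $t$, by dominated convergence.

\smallskip
{\it Step 2: Construction of a measure.} Let $\bL_{\lambda,\psi}$ be regular. Let $(\Omega,\varphi)$ be the pair conjugate to $(\Omega',\psi)$, and put $K=\overline{\Omega'}$, so that $0\in K$. Define $p_\vartheta=(\ell_\vartheta)_+^{1/\lambda}e^{-\varphi(\vartheta)}$ for $\vartheta\in\Omega$. These functions are finite and continuous on $K$, by \eqref{eq:U} when $\lambda<0$, and they satisfy \eqref{eq:rep} on $\Omega'$. By (R2), the rule $\sum_ia_ip_{\vartheta_i}\mapsto\sum_ia_i$ is a well-defined positive functional on their span. We show that it is given by a Radon measure $\mu$ on $K$.

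Let $\lambda>0$, so that $\Omega$ and $\Omega'$ are cones. Theorem \ref{thm:biconj}(b) gives, for $y\in\Omega'$ and $r\ge1$,
\[
e^{-\lambda\bL[ry:\eta]}\ge\lambda(\vartheta\cdot y)_+\,e^{-\lambda\varphi(\vartheta)-\lambda\psi(y)}.
\]
So (R1) forces $\vartheta\cdot y\le0$ on $\Omega\times K$. As $\Omega$ is open, each $p_\vartheta$ has compact support in $K$. For a given $y$, we have $p_\vartheta(y)>0$ when $\vartheta$ is small. Choquet's theorem now provides $\mu$.

Let $\lambda<0$ and fix $\vartheta_0\in\Omega$. By \eqref{eq:U}, each $\ell_\vartheta$ is comparable to $1+|y|$ on $K$. Embed $K$ in $\R^{1+d}$ by $y\mapsto(1,y)/\ell_{\vartheta_0}(y)$, and let $X$ be the compact closure of the image. Points of $X\setminus K$ have the form $(0,z)$, where $z$ is a recession direction of $K$ with $\lambda\vartheta_0\cdot z=1$. The ratio $p_\vartheta/p_{\vartheta_0}$ extends continuously to $X$ as
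\[
(x_0,x)\mapsto e^{\varphi(\vartheta_0)-\varphi(\vartheta)}(x_0+\lambda\vartheta\cdot x)^{1/\lambda}.
\]
By Choquet's theorem, some probability measure $m$ on $X$ integrates each of these ratios to $1$.

Suppose $\kappa=m(X\setminus K)>0$, and let $(0,\bar z)$ be the mean of $m$ conditioned on $X\setminus K$. By Jensen's inequality,
\[
\kappa\,e^{\varphi(\vartheta_0)-\varphi(\vartheta)}(\lambda\vartheta\cdot\bar z)^{1/\lambda}\le1,\qquad\vartheta\in\Omega.
\]
Fix $y_0\in\Omega'$ and put $y_t=y_0+t\bar z\in\Omega'$. Since $\ell_\vartheta(y_t)\ge t\lambda\vartheta\cdot\bar z$, we get
\[
e^{\psi(y_t)}=\sup_\vartheta p_\vartheta(y_t)\le\kappa^{-1}t^{1/\lambda}e^{-\varphi(\vartheta_0)}.
\]
On the other hand, $p_{\vartheta_0}(y_t)=(\ell_{\vartheta_0}(y_0)+t)^{1/\lambda}e^{-\varphi(\vartheta_0)}$. So $\bL[y_t:\nabla^c\varphi(\vartheta_0)]$ stays bounded as $t\to\infty$, contradicting (R1). Hence $\kappa=0$, and we take $\mu=m/p_{\vartheta_0}$.

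\smallskip
{\it Step 3: This measure generates a Legendre family.} We have $Z(\ell_\vartheta)=e^{\varphi(\vartheta)}$ on $\Omega$. By \eqref{eq:escort}, each point of $\Omega'$ is an escort expectation, so the closed convex hull of the support of $\mu$ is $K$. Since $0\in K$, the parameter set of $\mu$ is convex. It contains $\Omega$ and carries a $C^1$ extension of the steep function $\varphi$, so it equals $\Omega$.

Minimality is clear if $\lambda<0$. Let $\lambda>0$ and $\ell\in\cD$. By Lemma \ref{lem:cone}, every element of $\inter\{Z<\infty\}$ has linear part $\lambda\vartheta\cdot y$ with $\vartheta\in\Omega$. As $\ell$ is a limit of such elements, $\ell\le\ell(0)$ on $K$, and so $\ell(0)>0$. Let $B$ be an open ball with $\overline B\subset\Omega$, and let $r$ be large. Then all measures $p_\vartheta\mu$ with $\vartheta\in rB$ are carried by $\{\ell>0\}$. Their escort expectations fill an open set, so $p_\ell\,\mu$ is not concentrated on a hyperplane. For either sign of $\lambda$, Theorem \ref{thm:family}(iii) now gives \eqref{O} and \eqref{B}.

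\smallskip
{\it Step 4: The divergence determines the potential.} Suppose $\bL_{\lambda,\psi_1}=\bL_{\lambda,\psi_2}$. Take distinct nearby points $\eta,\eta'$, and put $\vartheta_i=\nabla^c\psi_i(\eta)$ and $\vartheta_i'=\nabla^c\psi_i(\eta')$. By \eqref{eq:selfdual}, near $\eta$ the function $e^{\lambda(\psi_1-\psi_2)}$ is proportional to both $\ell_{\vartheta_1}/\ell_{\vartheta_2}$ and $\ell_{\vartheta_1'}/\ell_{\vartheta_2'}$. All four affine functions equal $1$ at the origin, so
\[
\ell_{\vartheta_1}\ell_{\vartheta_2'}=\ell_{\vartheta_1'}\ell_{\vartheta_2}
\]
as polynomials. Since $\vartheta_1\ne\vartheta_1'$, unique factorization gives $\vartheta_1=\vartheta_2$. By \eqref{eq:sym}, $\psi_1-\psi_2$ is constant. So two Legendre families with the same divergence have the same $(\Omega,\varphi)$ after one of the measures is rescaled.

\smallskip
{\it Step 5: The potential determines the measure.} By \eqref{O} and homogeneity, $\varphi$ determines $Z$ on $\cC$. Fix $\ell\in\cC$ and let $k$ be any affine function.

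If $\lambda<0$, then $k/\ell$ is bounded on $K$. The $n$th derivative of $Z(\ell+\epsilon k)$ at $\epsilon=0$ is a known nonzero multiple of $\int(k/\ell)^n\ell^{1/\lambda}\dd\mu$. These moments determine the image of $\ell^{1/\lambda}\mu$ under the bounded embedding $y\mapsto(1,y)/\ell(y)$, and hence $\mu$.

If $\lambda>0$, then $Z$ is known on the open set $\{a+\lambda\vartheta\cdot y:a\in\R,\ \vartheta\in\Omega\}$, since it vanishes for $a\le0$. The functions $Z_n(\ell)=\int\ell_+^{1/\lambda+n}\dd\mu$ are then known on this set through
\[
Z_{n+1}(\ell)=\Big(\frac1\lambda+n+1\Big)\int_0^\infty Z_n(\ell-a)\dd a.
\]
The integrands defining $Z_n$ have locally uniformly compact supports in $K$. Differentiating $Z_n(\ell+\epsilon k)$ $n$ times at $\epsilon=0$ thus yields $\int k^n\ell_+^{1/\lambda}\dd\mu$. These moments determine the compactly supported measure $\ell_+^{1/\lambda}\mu$, and the sets $\{\ell>0\}$ cover $K$.
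\end{proof}

\begin{remark}
It matters here that the support is allowed to vary. Let $\lambda=1/n$ with an integer $n\ge2$, and let $K$ be compact. If the parameters are restricted so that $\ell_\vartheta>0$ on $K$, then $e^\varphi=\int\ell_\vartheta^n\dd\mu$ depends on only finitely many moments of $\mu$. Uniqueness then fails.
\end{remark}

In \cite{BMDG05}, regular Bregman divergences are defined through exponential convexity. For $\lambda<0$, condition (R2) has an equivalent form of the same kind, proved in the Appendix. It is close to the Bernstein-type theorems of Henkin and Shananin \cite{HS90}, who studied the range and injectivity of transforms like $Z$ for measures on an orthant.

\begin{proposition}\label{prop:psd}
Let $\lambda<0$, and let $(\Omega,\varphi)$ and $(\Omega',\psi)$ be conjugate pairs of $\lambda$-Legendre type. On $\cC=\{t\ell_\vartheta:t>0,\ \vartheta\in\Omega\}$ define $Z(t\ell_\vartheta)=t^{1/\lambda}e^{\varphi(\vartheta)}$. Then {\rm(R2)} holds if and only if every matrix $(Z(\ell_i+\ell_j))_{i,j\le n}$ with $\ell_1,\ldots,\ell_n\in\cC$ is positive semidefinite.
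\end{proposition}

\section{Conclusion}\label{sec:conclusion}
The theorems of Rockafellar, Barndorff-Nielsen and Banerjee et al.\ all extend to the $\lambda$-duality, once the behavior at the origin and at infinity is taken into account. Table \ref{tab} lists the conditions involved.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
&$\lambda=0$&$\lambda\ne0$\\\hline
Biconjugation&closed and convex&Theorem \ref{thm:biconj}(a)--(c)\\\hline
Legendre involution&steep&\eqref{S1} and \eqref{S2}\\\hline
Dual domain is $\inter K$&steep&\eqref{O} and \eqref{B}\\\hline
Regular divergence&exponential convexity&(R1) and (R2)\\\hline
\end{tabular}
\caption{Classical conditions and their $\lambda$-analogues.}\label{tab}
\end{table}

Two questions remain. First, we have shown that dual steepness is necessary for the conjugate to be strict and steep. For a general function we do not claim that it is necessary for $\Omega'=U$ alone, and an exact criterion for that equality would be of interest. Second, we have not obtained a counterpart of Proposition \ref{prop:psd} for $0<\lambda<1$.

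\section*{Appendix}
\begin{proof}[Proof of Proposition \ref{prop:psd}]
Let $s=-1/\lambda$ and $K=\overline{\Omega'}$. By \eqref{eq:selfdual}, condition (R2) says that $\sum_ia_i\ell_i^{-s}\ge0$ on $K$ implies $\sum_ia_iZ(\ell_i)\ge0$. The kernel
\[
(a+b)^{-s}=\frac1{\Gamma(s)}\int_0^\infty e^{-ra}e^{-rb}r^{s-1}\dd r,\qquad a,b>0,
\]
is positive semidefinite. So (R2) implies the matrix condition.

For the converse we use the theorem of Devinatz \cite{D55} (see also \cite{BMDG05}): a continuous function $Z$ on an open convex subset of a Euclidean space, for which the kernel $Z(\frac{k+\ell}2)$ is positive semidefinite, is the Laplace transform of a unique positive measure. Thus $Z(\ell)=\int e^{-\hat\ell}\dd m$ for a measure $m$ on $\R^{1+d}$, where $\hat\ell(x_0,x)=\ell(0)x_0+\nabla\ell\cdot x$.

Since $Z(t\ell)\to0$ as $t\to\infty$, we have $\hat\ell>0$ $m$-almost everywhere for each $\ell\in\cC$. By \eqref{eq:U} and $0\in K$, the set $\cC$ is the interior of the cone of affine functions that are nonnegative on $K$. Using a countable dense subset of $\cC$, we see that $m$ is carried by the closed cone generated by $\{1\}\times K$, with the origin removed. This is the set $\{r\omega:r>0,\ \omega\in X\}$, where $X$ is the compact set from Step 2 above.

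Uniqueness and homogeneity give $m(tE)=t^sm(E)$ for Borel sets $E$. Hence $m=r^{s-1}\mathrm dr\otimes m'$ for a finite measure $m'$ on $X$, and
\[
Z(\ell)=\Gamma(s)\int_X\hat\ell(\omega)^{-s}\dd m'(\omega).
\]
If $\sum_ia_i\ell_i^{-s}\ge0$ on $K$, then $\sum_ia_i\hat\ell_i^{-s}\ge0$ on $X$ by continuity. Integrating gives (R2).
\end{proof}

\end{document}
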